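\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\Large A Chubanov-Type Algorithm for Second-Order Cone Programming
with Doubly Logarithmic Dependence on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

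\begin{abstract}
The algorithm of Kitahara and Tsuchiya for second-order cone feasibility takes a number of arithmetic operations proportional to $\log\varepsilon^{-1}$. We show that a number of real arithmetic operations polynomial in the dimension and in $\log\log\varepsilon^{-1}$ suffices, so the problem has algebraic computation trees of that depth. The operations are selected by a discrete routine, which runs in polynomial time given a counting oracle. For a fixed number of second-order cones and any number of half-lines, the oracle can be replaced by linear programming.
\end{abstract}

\section{Introduction}

Chubanov's algorithm for linear programming \cite{Ch} alternates between a basic procedure, which looks for a cut, and a rescaling. Kitahara and Tsuchiya \cite{KT} carried it over to second-order cone programming, and versions for symmetric cones appear in \cite{KY,LKMT,PS}. Like interior-point methods, these algorithms pay separately for every digit of accuracy. In this paper we make the number of real arithmetic operations polynomial in the \emph{logarithm} of the number of digits.

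We study the problem
\[
{\rm (P)}\qquad \hbox{find } x=(x_1;\ldots;x_n)\quad\hbox{with}\quad Ax=0,\quad x\in\cK=\cK_1\times\cdots\times\cK_n .
\]
Each $\cK_i\subseteq\RR^{d_i}$ is a half-line or a second-order cone $\{(x_{i0};x_{i1}) : \|x_{i1}\|\le x_{i0}\}$. The matrix $A$ is real of size $m\times\bar n$, where $m\le\bar n=\sum_i d_i$. For a half-line we put $x_{i0}=x_i$ and $x_{i1}=0$. Let $\lmin(x_i)=x_{i0}-\|x_{i1}\|$ and $\lmin(x)=\min_i\lmin(x_i)$, and let $e$ be the vector with $e_{i0}=1$ and $e_{i1}=0$.

Fix $0<\varepsilon\le1$. A solution of (P) is \emph{interior} if $\lmin(x)>0$, and \emph{$\varepsilon$-interior} if $\lmin(x)\ge\varepsilon$ and $\|x\|_\infty\le1$. We call a vector $z$ \emph{$\eta$-feasible} if
\[
e^Tz>0,\qquad \lmin(z)\ge-\eta\,e^Tz .
\]
An \emph{$\varepsilon$-certificate} is an $(\varepsilon/n)$-feasible vector $s\in\Img A^T$. It excludes $\varepsilon$-interior solutions: if $e^Ts=1$ and $x$ were one, then $(s+\varepsilon e/n)^Tx$ would be at least $\varepsilon(1+\varepsilon)$ and at most $\varepsilon$. To \emph{solve} (P) will mean to return an interior solution or an $\varepsilon$-certificate.

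The algorithm of \cite{KT} finds an interior solution, or shows that there is no $\varepsilon$-interior one, in $O((n^4\bar n\max_id_i+nm\bar n^2)\log\varepsilon^{-1})$ arithmetic operations. The factor in front of the logarithm is smaller in later rescaling methods \cite{KY,LKMT} and in interior-point methods \cite{MT}, and Wei and Ye \cite{WY} bring it close to the cost of a matrix multiplication. All of these bounds keep the factor $\log\varepsilon^{-1}$. A dependence on $\log\log\varepsilon^{-1}$ is classical for quadratic minimization over a ball \cite{Ye}, and for general semialgebraic problems at a cost exponential in the dimension \cite{Re}.

An arithmetic operation will be an addition, subtraction, multiplication, division or comparison of real numbers. We use neither square roots nor rounding. Put
\[
\ell=\lceil\log_2(\bar n\log_2(4/\varepsilon))\rceil .
\]

\begin{theorem}\label{t1}
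Problem {\rm(P)} can be solved deterministically with $O(\bar n^9\ell^3)$ arithmetic operations and $O(n^2\ell)$ calls of a discrete routine. The routine reads only a string of $O(n^3\ell^2)$ bits determined by earlier comparisons, and it runs in polynomial time with a $\#\mathrm{P}$ oracle. In particular, for every $\cK$, $m$ and $\varepsilon$ there is an algebraic computation tree of depth $O(\bar n^9\ell^3)$ which solves {\rm(P)} for all real $A$.
\end{theorem}

\begin{theorem}\label{t2}
Fix $k$, and suppose that at most $k$ of the $\cK_i$ are second-order cones. Their dimensions and the number of half-lines are arbitrary. Then {\rm(P)} can be solved, without a counting oracle, by ${\rm poly}(\bar n,\ell)$ arithmetic and bit operations and ${\rm poly}(\bar n,\ell)$ linear programs with ${\rm poly}(\bar n,\ell)$ rows and columns. These programs are rational if $A$ is.
\end{theorem}

According to the recent preprint \cite{SP}, a rational linear program can be solved in a number of arithmetic operations polynomial in its numbers of rows and columns. With that result, Theorem \ref{t2} gives an ordinary algorithm for rational $A$ whose total number of operations is polynomial in $\bar n$ and $\log\log\varepsilon^{-1}$. Our proofs do not depend on \cite{SP}.

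The results have two limitations. First, when the number of second-order cones is unbounded, we do not know how to run the discrete routine in polynomial time without the oracle. Theorem \ref{t1} is therefore a bound in the computation tree model \cite{BO}, of the kind known for the knapsack problem \cite{FK,Me}. Second, we count operations, as \cite{KT} does, and not the lengths of the numbers.

The idea is to separate the \emph{magnitudes} of the blocks of a solution from their \emph{directions}. The basic procedure receives a guess of the primal magnitudes and an independent guess of the dual ones. As long as it cannot refute either guess, its scalings stay near a few one-parameter groups of automorphisms. Along such a group the scaled subspace is almost invariant, except near $O(\bar n)$ parameter values. A least squares problem then recovers a suitable generator, and the step lengths grow geometrically. The main algorithm searches for the exponents of the magnitudes in a finite grid, and each refutation removes a fraction $1/n$ of the remaining candidates.

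Several ingredients have precedents. The arrangement in a basic procedure and a main algorithm is that of \cite{Ch,KT}. Long steps across straight parts of a path were introduced for linear programming by Vavasis and Ye \cite{VY}; see also \cite{ADLNV}. Our grid search adapts the balanced queries of Chen, Li and Yannakakis \cite{CLY} for $\ell_\infty$-contractions, and the query point is a tropical median in the sense of \cite{CJ}. The use of independent primal and dual scalings was suggested by \cite{SP}.

Section 2 collects elementary facts. Section 3 proves the almost invariance, and Section 4 builds the basic procedure on it. Section 5 contains the main algorithm and the proofs of both theorems. Remarks and a conclusion follow in Sections 6 and 7. The Appendix treats half-lines by linear programming.

\section{Preliminary Observations}

Let $\mathbb S$ be the space of symmetric block diagonal matrices with $q$ blocks, each of order one or two, with $\ip XS=\tr XS$. For matrices, and for operators on $\mathbb S$, the symbol $\|\cdot\|$ denotes the Frobenius norm. A positive vector $\alpha\in\RR^q$ is identified with the matrix whose blocks are $\alpha_iI$. For a subspace $\cL\subseteq\mathbb S$ and an invertible block diagonal matrix $g$, the scaled subspace and its complement are
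\[
\cL_g=g^{-1}\cL g^{-T},\qquad \cL_g^\perp=g^T\cL^\perp g .
\]
For $X,S\succ0$, the relation $X\succeq\sigma^2S^{-1}$ is symmetric in $X$ and $S$. It persists when $X$ and $S$ increase, and when they are replaced by $gXg^T$ and $g^{-T}Sg^{-1}$.

We begin with a variant of the usual short-step interior-point iteration.

\begin{proposition}\label{short}
Let $\mu\ge2$ be a power of two. In $O(q^4\log\mu)$ operations we can find $U\in\cL$ and $V\in\cL^\perp$ such that
\[
I+V\succ0,\qquad I+U\succeq\mu^2(I+V)^{-1},\qquad \|U\|,\|V\|\le\mu^{17q}.
\]
\end{proposition}

\begin{proof}
We maintain $X\in I+\cL$, $S\in I+\cL^\perp$, $g$ and $\sigma$ with $X\succeq\sigma gg^T$ and $S\succeq\sigma(gg^T)^{-1}$. Initially $X=S=g=I$ and $\sigma=1$. Let $\gamma=1/(4q)$, let $Z$ be the projection of $I$ onto $\cL_g$, and let $N=\gamma(2Z-I)/4$. One step replaces $X,S,g,\sigma$ by
\[
X+\gamma\sigma gZg^T,\quad S+\gamma\sigma g^{-T}(I-Z)g^{-1},\quad g(I+N),\quad (1+\gamma/4)\sigma .
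\]
Since $\|2Z-I\|=\|I\|\le\sqrt{2q}$, each eigenvalue $\zeta$ of $N$ has $\zeta^2\le\gamma/32\le1/128$. Hence $(1+\zeta)^{\pm2}\le\min\{5/4,\,1\pm2\zeta+4\zeta^2\}$, and so
\[
(1+\gamma/4)(I+N)^{\pm2}\preceq(1+\gamma/2)I\pm2N .
\]
The two right-hand sides are $I+\gamma Z$ and $I+\gamma(I-Z)$, so the invariant is preserved. Moreover $X$ and $S$ at most double. After $16q\log_2\mu$ steps, each of cost $O(q^3)$, we have $\sigma\ge\mu$ and $X,S\preceq\mu^{16q}I$. Take $U=X-I$ and $V=S-I$.
\end{proof}

Let $X\succ0$ have order two, and let $c$ be a column containing its largest diagonal entry. Put $\xi=c/\|c\|$ and $p=J\xi$, where $J$ is the rotation by a right angle. We call the rotation matrix $R=(\xi,p)$ the \emph{frame} of $X$. Our algorithms use only expressions quadratic in $R$, and these are rational in $X$.

\begin{proposition}\label{frame}
Let $X,S\succ0$ have order two, with $X\succeq\sigma^2S^{-1}$, and let $(\xi,p)$ be the frame of $X$. Then
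\[
X\succeq\frac{\sigma^2}{2\lmin(S)}\,\xi\xi^T,\qquad S\succeq\frac{\sigma^2}{2\lmin(X)}\,pp^T .
\]
\end{proposition}

\begin{proof}
If $c$ is column $j$, then $X\succeq cc^T/X_{jj}\succeq X_{jj}\xi\xi^T\succeq\frac12\lmax(X)\xi\xi^T$. Since $X^{-1}=JXJ^T/\det X$, it follows that $X^{-1}\succeq pp^T/(2\lmin(X))$. Now use $\lmax(X)\ge\sigma^2/\lmin(S)$ and $S\succeq\sigma^2X^{-1}$.
\end{proof}

Finally we pass from (P) to matrices. Some of the cones will be \emph{marked}, and these include all second-order cones. For a marked cone write $x_i=(x_{i0};y_1;\ldots;y_d)$, with $d=1$ and $y_1=0$ in the case of a half-line. Represent $x_i$ by $d$ blocks
\[
\begin{pmatrix}x_{i0}&y_l\\ y_l&t_l\end{pmatrix}\quad(l=1,\ldots,d),\qquad \sum_lt_l=x_{i0}.
\]
An unmarked half-line is represented by the block $x_i$ of order one. Any matrix obtained in this way is a \emph{lift} of $x$. It has $q\le\bar n$ blocks.

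\begin{proposition}\label{lift}
Let $\cL$ consist of all lifts of vectors in $\Ker A$, and let $\alpha$ have a constant value $\alpha_{(i)}$ on the blocks of each cone $i$. From a positive semidefinite $X\in\alpha+\cL$ we can compute $z\in\Ker A$ with the following properties for every $i$.
\begin{enumerate}
\item $\lmin(z_i)\ge-2\bar n\alpha_{(i)}$.
\item If a block of order two of cone $i$ is $\succeq\Gamma\alpha_{(i)}I$, then $\lmin(z_i)\ge(\Gamma/2-2\bar n)\alpha_{(i)}$.
\item If such a block has trace at least $\Omega\alpha_{(i)}$, then $z_{i0}\ge(\Omega/(2\bar n)-2\bar n)\alpha_{(i)}$.
\end{enumerate}
Here $\Gamma,\Omega\ge0$ are arbitrary. The same holds with $\cL^\perp$ and $\Img A^T$ in place of $\cL$ and $\Ker A$.
\end{proposition}

\begin{proof}
Unmarked cones are immediate. Consider a marked cone, scale so that $\alpha_{(i)}=1$, and note that item 1 is item 2 with $\Gamma=0$.

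In the primal case let $X-\alpha$ be a lift of $z$. Put $\gamma_l=\Gamma$ for the block in item 2 and $\gamma_l=0$ for the others. Then $y_l^2\le(z_{i0}+1)(t_l+1-\gamma_l)$, and both factors are nonnegative. Summing over $l$ and using the inequality of the means gives $\|z_{i1}\|\le z_{i0}+(d+1-\Gamma)/2$. This proves item 2. The traces of the $d$ blocks of $X$ add up to $(d+1)z_{i0}+2d$, which proves item 3.

In the dual case $X-\alpha$ is orthogonal to all lifts of $\Ker A$. Hence there is $z\in\Img A^T$ with $\ip{X-\alpha}{Y}=z^Tx$ whenever $Y$ is a lift of $x$. Every $x_i\in\cK_i$ with $x_{i0}=1$ has a positive semidefinite lift whose blocks have trace in $[1,2]$. Thus $z_i^Tx_i\ge\Gamma-2d$, and minimizing over $x_i$ gives item 2. The lift of $e_i$ with $t_l=1/d$ gives $z_{i0}\ge\Omega/d-2d$.
\end{proof}

\section{Basic Lemma and its Consequences}

\begin{lemma}[Basic Lemma]\label{basic}
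Let $D$ be a self-adjoint operator with eigenvalues in $\{0,1,2\}$, and let $\mathcal M$ be a subspace of dimension $r$. For $\sigma>0$ let $P$ be the orthogonal projection onto $\sigma^{-D}\mathcal M$. There is a set $B$ of at most $2r$ real numbers, independent of $\sigma$, such that
\[
\|(I-P)DP\|\le(2r)^{3/2}\,2^{-\dist(\log_2\sigma,\,B)} .
\]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $D$, and let the columns of $M$ be a basis of $\mathcal M$. By the Cauchy--Binet formula,
\[
F=\det(M^T\sigma^{-2D}M)=\sum_{j=0}^{2r}c_j\sigma^{-2j},\qquad c_j\ge0 .
\]
Differentiate $\ln F$ twice with respect to $\ln\sigma$. The determinant gives
\[
4\tr(PD^2)-4\tr(PDPD)=4\|(I-P)DP\|^2 .
\]
The sum gives four times the variance of $j$ under the probabilities $c_j\sigma^{-2j}/F$.

Let $B$ be the set of breakpoints of $t\mapsto\max_j(\log_2c_j-2jt)$, and let $\Delta=\dist(\log_2\sigma,B)$. One index $j_0$ attains the maximum for all $t$ within $\Delta$ of $\log_2\sigma$. Every other index therefore has probability at most $2^{-2\Delta}$, and the variance is at most $2r(2r)^22^{-2\Delta}$.
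\end{proof}

We apply the lemma to the following scalings. Fix $\alpha>0$ and a set of blocks of order two, called \emph{active}. Given $\sigma>0$ and rotations $R_i=(\xi_i,p_i)$, put $\theta_i=\sigma/\alpha_i$. Given also numbers $\tau_i$, define block diagonal matrices $g=g(R,\sigma)$ and $\pi=\pi(\tau)$ by
\begin{equation}\label{gpi}
g_i=R_i\diag(\theta_i^{1/2},\theta_i^{-1/2}),\qquad
\pi_i=\begin{pmatrix}1&0\\ \tau_i&0\end{pmatrix}
\end{equation}
on active blocks, and by $g_i=I$ and $\pi_i=I/2$ on the others. The map $Y\mapsto gYg^T$ is rational in $\theta$ and quadratic in $R$. Let
\[
D_\tau Y=\pi Y+Y\pi^T .
\]
This operator is \emph{affine} in $\tau$. Let $P$ and $Q$ be the projections onto $\cL_g$ and $\cL_g^\perp$.

\begin{corollary}\label{invariant}
Fix $\alpha$, the active set, and rotations $R_i^*=(\xi_i^*,p_i^*)$. There is a set $B$ of at most $6q$ real numbers with the following property. Let $\Gamma\ge2$ and $0\le\Delta\le\dist(\log_2\sigma,B)$, and suppose that
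\[
\theta_i\ge2^\Delta,\qquad |\xi_i^Tp_i^*|\le2\Gamma/\theta_i\qquad\hbox{for all active }i .
\]
Then some $\tau$ with $|\tau_i|\le2\Gamma$ satisfies $\|QD_\tau P\|\le(q\Gamma)^{O(1)}2^{-\Delta}$.
\end{corollary}

\begin{proof}
Let $g^*=g(R^*,\sigma)$, with projections $P^*$ and $Q^*$. The operator $D_0$ multiplies the entry $(1,1)$ of an active block by $2$, its entry $(2,2)$ by $0$, and all other entries by $1$. Hence $\cL_{g^*}=\sigma^{-D_0}\cL_{g(R^*,1)}$. Lemma \ref{basic} gives a set $B$ for which $\|Q^*D_0P^*\|\le(6q)^{3/2}2^{-\Delta}$.

Let $\phi=g^{-1}g^*$, so that $\phi_i=I$ on inactive blocks. On an active block let $c$ and $s$ be the cosine and sine of the rotation $R_i^TR_i^*$. Then $|s|\le2\Gamma/\theta_i$, and
\[
\phi_i=\begin{pmatrix}c&-s/\theta_i\\ s\theta_i&c\end{pmatrix},\qquad
\phi_i\,\pi_i(0)\,\phi_i^{-1}=\begin{pmatrix}c^2&cs/\theta_i\\ cs\theta_i&s^2\end{pmatrix}.
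\]
The operator $\Phi Y=\phi Y\phi^T$ maps $\cL_{g^*}$ onto $\cL_g$, so
\[
Q\,\Phi D_0\Phi^{-1}P=Q\Phi\,(Q^*D_0P^*)\,\Phi^{-1}P .
\]
Both $\Phi$ and $\Phi^{-1}$ have operator norm $O(\Gamma^2)$. With $\tau_i=cs\theta_i$, the matrices $\pi(\tau)$ and $\phi\pi(0)\phi^{-1}$ differ by at most $4\Gamma^22^{-2\Delta}$ in each entry. Thus $\|D_\tau-\Phi D_0\Phi^{-1}\|=O(q\Gamma^22^{-2\Delta})$, and the claim follows.
\end{proof}

Almost invariance lets us replace blocks by matrices of rank one while staying close to the subspace. For $U\in\cL_g$ and $V\in\cL_g^\perp$ put
\begin{equation}\label{rankone}
U^\tau_i=(U_i)_{11}\binom1{\tau_i}\binom1{\tau_i}^{T},\qquad
V^\tau_i=(V_i)_{22}\binom{-\tau_i}1\binom{-\tau_i}1^{T}
\end{equation}
on active blocks, and $U_i^\tau=V_i^\tau=0$ on the others.

\begin{proposition}\label{close}
With $\delta=(4+2\|\tau\|)\|QD_\tau P\|$ we have $\|QU^\tau\|\le\delta\|U\|$ and $\|PV^\tau\|\le\delta\|V\|$.
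\end{proposition}

\begin{proof}
Write $D=D_\tau$; its operator norm is at most $2+2\|\tau\|$. On active blocks $\pi_i^2=\pi_i$, and on the others $D$ is the identity. Therefore
\[
U^\tau=\tfrac12(D^2-D)U,\qquad V^\tau=\tfrac12(D^2-3D+2I)^TV .
\]
Now use $QD^2P=(QDP)DP+QD(QDP)$ and its transpose.
\end{proof}

\section{Basic Procedure and its Analysis}

The procedure maintains $X\in\alpha+\cL$, $S\in\beta+\cL^\perp$ and $\sigma$ with $X\succeq\sigma^2S^{-1}\succ0$, and it increases $\sigma$. In each iteration it tries one short step and several long ones.

\medskip\noindent{\bf The Basic Procedure}

\noindent{\bf Input} A subspace $\cL$, positive vectors $\alpha,\beta$ together with the numbers $\sqrt{\alpha_i\beta_i}$, numbers $\Gamma\ge2$ and $\Sigma>0$, and an integer $w\ge1$. We require $\log_2(\Sigma/\sqrt{\alpha_i\beta_i})\le2^w$ for all blocks, and $\Sigma\le\Gamma\sqrt{\alpha_i\beta_i}$ for blocks of order one.

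\noindent{\bf Output} Positive definite $X\in\alpha+\cL$ and $S\in\beta+\cL^\perp$ such that either
\begin{itemize}
\item[(a)] $X_i\succeq\Gamma\alpha_iI$ or $S_i\succeq\Gamma\beta_iI$ for some block of order two, or
\item[(b)] condition (a) fails and $X\succeq\Sigma^2S^{-1}$.
\end{itemize}

\noindent{\bf Procedure}
\begin{enumerate}
\item Multiply block $i$ of $\cL$ by $\sqrt{\beta_i/\alpha_i}$, so that from now on $\alpha=\beta$. This scaling is undone on return. Put $T=c_0q^2(q+w)$, where $c_0$ is a large absolute constant, and $\kappa=1/(8\Gamma T)$. Let $\mu$ be the least power of two with $\mu\ge\kappa^{-2}$. Let $\mathcal F=\{2^{2^\nu}:\nu=0,\ldots,w\}$. Set $X=S=\alpha$ and $\sigma=\min_i\alpha_i$.

\item If $\sigma\ge\Sigma$, return $(X,S)$. Otherwise call block $i$ active if $\theta_i=\sigma/\alpha_i>\Gamma$; such a block has order two. Let $R_i$ be the frame of $X_i$, and form $g=g(R,\sigma)$, $P$ and $Q$.

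\item Apply Proposition \ref{short} to $\cL_g$. The result $(U,V)$ is the \emph{short direction}.

\item For each $\Lambda\in\mathcal F$ solve the linear least squares problem
\begin{equation}\label{ls}
\min_\tau\ \Lambda^4\|QD_\tau P\|^2+\|\tau\|^2 ,
\end{equation}
and form the \emph{long direction} $(\Lambda PU^\tau,\Lambda QV^\tau)$ from (\ref{rankone}).

\item For each of these directions $(U',V')$ with $U',V'\succeq-I$, form the candidate
\[
X^+=X+\kappa\sigma\,gU'g^T,\qquad S^+=S+\kappa\sigma\,g^{-T}V'g^{-1}.
\]
If a candidate satisfies (a), return it. Otherwise choose a candidate and a factor $f\in\mathcal F\cup\{\kappa\mu\}$ with $X^+\succeq(f\sigma)^2(S^+)^{-1}$ and $f$ as large as possible. Replace $(X,S,\sigma)$ by $(X^+,S^+,f\sigma)$ and go to Step 2.
\end{enumerate}

\begin{proposition}\label{bp}
The basic procedure returns a correct output within $T$ iterations. It uses $O(q^6(q+w)(w+\log q\Gamma))$ arithmetic operations.
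\end{proposition}

The rest of this section proves the proposition. Implied constants are absolute and do not depend on $c_0$.

\medskip\noindent{\bf (Analysis of the short step)}

Consider an iterate with $X,S\succeq\alpha/2$. It does not satisfy (a), so Proposition \ref{frame} gives, on active blocks,
\begin{equation}\label{low}
X_i\succeq\frac{\alpha_i\theta_i^2}{2\Gamma}\xi_i\xi_i^T,\qquad
S_i\succeq\frac{\alpha_i\theta_i^2}{2\Gamma}p_ip_i^T .
\end{equation}
Averaging with $X,S\succeq\alpha/2$, we obtain $X\succeq\frac\sigma{4\Gamma}gg^T$ and $S\succeq\frac\sigma{4\Gamma}(gg^T)^{-1}$. On inactive blocks the same bounds follow from $\sigma\le\Gamma\alpha_i$. Hence every candidate satisfies
\begin{equation}\label{cand}
\begin{aligned}
X^+&\succeq\Big(1-\frac1{2T}\Big)X,&\qquad X^+&\succeq\kappa\sigma\,g(2I+U')g^T,\\
S^+&\succeq\Big(1-\frac1{2T}\Big)S,& S^+&\succeq\kappa\sigma\,g^{-T}(2I+V')g^{-1}.
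\end{aligned}
\end{equation}
Since $(1-1/(2T))^T\ge1/2$, induction shows that during the first $T$ iterations each iterate and candidate dominates half of every earlier iterate. In particular it dominates $\alpha/2$, and any output is correct. By (\ref{cand}), the short direction admits the factor $f=\kappa\mu\ge\sqrt\mu$.

From now on suppose, for a contradiction, that $T$ iterations are completed without a return. Let $(X,S)$ be one of these iterates, $(X',S')$ a later iterate or candidate, $i$ a block that is active for $(X,S)$, and $v$ a unit vector. By (\ref{low}),
\begin{equation}\label{angle}
v^TX_i'v\le\Gamma\alpha_i\ \Rightarrow\ |\xi_i^Tv|\le\frac{2\Gamma}{\theta_i},\qquad
v^TS_i'v\le\Gamma\alpha_i\ \Rightarrow\ |p_i^Tv|\le\frac{2\Gamma}{\theta_i}.
\end{equation}

We claim that the short direction satisfies
\begin{equation}\label{pos}
(U_i)_{11}\ge1\quad\hbox{and}\quad(V_i)_{22}\ge1\qquad\hbox{whenever }\theta_i\ge4\Gamma .
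\end{equation}
Its candidate fails (a), so $v^TX_i^+v\le\Gamma\alpha_i$ for some unit vector $v$. Put $Z=I+U_i$ and $z=\theta_i^{1/2}g_i^Tv=(\theta_i\xi_i^Tv;\,p_i^Tv)$. By (\ref{cand}) and (\ref{angle}),
\[
z^TZz\le\Gamma/\kappa,\qquad |z_1|\le2\Gamma,\qquad |z_2|\ge1/2,\qquad\|z\|\ge1 .
\]
The same argument for $S_i^+$ shows that $\lmin(I+V_i)\le\Gamma/\kappa$. As $\Gamma\le1/(8\kappa)$, we get $\tr Z\ge\mu^2\kappa/\Gamma\ge8\kappa^{-2}$. If $Z_{11}\le2$, the triangle inequality for the norm defined by $Z$ would give
\[
\sqrt{Z_{22}}\le2\big(\sqrt{\Gamma/\kappa}+2\sqrt2\,\Gamma\big)\le\sqrt2/\kappa ,
\]
and then $\tr Z\le3\kappa^{-2}$. Thus $(U_i)_{11}\ge1$. The claim for $V$ follows by exchanging the two sides and the two coordinates.

\medskip\noindent{\bf (Analysis of the long step)}

For each block of order two choose a rotation $R_i^*$ whose second column $p_i^*$ is an eigenvector for the smaller eigenvalue of the \emph{last} iterate $X_i$. These rotations are used only in the analysis. The active set only grows, so it takes at most $q+1$ values. Let $B^*$ consist of the sets $B$ which Corollary \ref{invariant} gives for them, the numbers $\log_2\alpha_i$, and $\log_2\Sigma$. Then $|B^*|=O(q^2)$.

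Consider an iteration, and let $\Delta=\dist(\log_2\sigma,B^*)$. Note that $\Delta\le2^w$. We show that, for a large absolute constant $c_1$,
\begin{equation}\label{jump}
\Delta\ge c_1q\log_2\mu\quad\Longrightarrow\quad f\ge2^{\Delta/32}.
\end{equation}

Under this hypothesis, active blocks have $\theta_i\ge2^\Delta\ge4\Gamma$, and inactive blocks have $\theta_i\le2^{-\Delta}$. By (\ref{angle}) with $v=p_i^*$, Corollary \ref{invariant} applies. Take $\Lambda\in\mathcal F$ with $2^{\Delta/4}<\Lambda\le2^{\Delta/2}$. Since $q\Gamma\le\mu$, the optimal value of (\ref{ls}) is at most $\mu^{O(1)}$. Its solution therefore satisfies
\[
\|\tau\|\le\mu^{O(1)},\qquad \|QD_\tau P\|\le\mu^{O(1)}\Lambda^{-2}.
\]
By Propositions \ref{short} and \ref{close}, both $\Lambda\|QU^\tau\|$ and $\Lambda\|PV^\tau\|$ are at most $\mu^{O(q)}/\Lambda\le1$. Hence this long direction satisfies
\[
U'\succeq\Lambda U^\tau-I,\qquad V'\succeq\Lambda V^\tau-I .
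\]
By (\ref{pos}) we have $U^\tau,V^\tau\succeq0$, so it yields a candidate.

On an active block, (\ref{rankone}) and (\ref{pos}) give orthonormal vectors $v,v'$ with
\[
2I+U_i'\succeq I+\Lambda vv^T,\qquad 2I+V_i'\succeq I+\Lambda v'v'^T .
\]
The product of the right-hand sides is $(1+\Lambda)I$. By (\ref{cand}), $X_i^+\succeq\kappa^2\Lambda\sigma^2(S_i^+)^{-1}$. On an inactive block, $X_i^+,S_i^+\succeq\frac12\alpha_iI\succeq2^{\Delta-1}\sigma I$. So every factor $f\le2^{\Delta/16}$ passes the test of Step 5. The set $\mathcal F$ contains such a factor larger than $2^{\Delta/32}$, which proves (\ref{jump}).

\medskip\noindent{\bf Complexity Analysis of the Basic Procedure}

Assign each iteration to a point of $B^*$ nearest to $\log_2\sigma$. Every iteration adds at least $\frac12\log_2\mu$ to $\log_2\sigma$. Each point therefore receives $O(q)$ iterations with $\Delta<c_1q\log_2\mu$. By (\ref{jump}), it receives $O(1)$ further iterations with $2^\nu\le\Delta<2^{\nu+1}$ for each $\nu=0,\ldots,w$. The total is $O(q^2(q+w))$, which is less than $T$ when $c_0$ is large. This is the desired contradiction.

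In one iteration, Step 3 costs $O(q^4\log\mu)$ operations. Each problem (\ref{ls}) has at most $q$ unknowns and $O(q^2)$ terms, so Step 4 costs $O(q^4w)$. Step 5 costs no more, since the test is monotone in $f$ and one pass through the candidates and the sorted factors suffices. As $\log\mu=O(w+\log q\Gamma)$, Proposition \ref{bp} is proved.

\section{Main Algorithm}

For Theorem \ref{t1} we mark all cones. For Theorem \ref{t2} we mark only the second-order cones, or one half-line if there are none. Let the marked cones be $1,\ldots,k$.

Let $W$ be the least power of two for which $\eta=8\bar n4^{-W}$ is at most $\varepsilon/(6n)$. Then $\log W=O(\ell)$, and any power of two with exponent $O(W)$ in absolute value costs $O(\ell)$ operations by repeated squaring. Put $M=I+2\eta ee^T$ and $\tilde A=AM$.

It suffices to find an $\eta$-feasible vector $z$ in $\Ker\tilde A$ or in $\Img\tilde A^T$. In the first case $Mz=z+2\eta(e^Tz)e$ is an interior solution of (P). In the second case $s=M^{-1}z\in\Img A^T$ satisfies
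\[
e^Ts=\frac{e^Tz}{1+2\eta n},\qquad \lmin(s)\ge-3\eta\,e^Tz\ge-4\eta\,e^Ts ,
\]
so $s$ is an $\varepsilon$-certificate.

Let $G=\{0,\ldots,W\}^k$. For $a\in G$ we put $a_j=-W$ when $j>k$. A vector $z$ is a \emph{cut at $a$ with index} $i\le k$ if
\[
\lmin(z_j)\ge-4^{a_j}\quad(j=1,\ldots,n),\qquad \lmin(z_i)\ge5n\,4^{a_i}.
\]
The cut is \emph{primal} if $z\in\Ker\tilde A$ and \emph{dual} if $z\in\Img\tilde A^T$. Its \emph{sector} is
\[
H_i(a)=\{y\in G:\ y_i+a_i\ge y_j+a_j\ \hbox{ for all }j\le k\}.
\]

\begin{proposition}\label{cut}
Given $a,b\in G$, we can find a primal cut at $a$, a dual cut at $b$, or an $\eta$-feasible vector in $\Ker\tilde A$ or $\Img\tilde A^T$. If all cones are marked, this takes $O(\bar n^7\ell^2)$ arithmetic operations. Otherwise it takes ${\rm poly}(\bar n,\ell)$ operations and linear programs of that size.
\end{proposition}

\begin{proof}
Let $\cL$ be the space of lifts of $\Ker\tilde A$. On the blocks of cone $i$, let $\alpha$ and $\beta$ have the values $4^{a_i}/(2\bar n)$ and $4^{b_i}/(2\bar n)$. Put $\Gamma=24\bar n^2$ and $\Omega=4^{4W}$. A \emph{cut generating matrix} is a positive semidefinite $X\in\alpha+\cL$ such that
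\begin{equation}\label{gen}
X_l\succeq\Gamma\alpha_lI\quad\hbox{or}\quad\tr X_l\ge\Omega\alpha_l\qquad\hbox{for some block $l$ of order two,}
\end{equation}
or a matrix with the same properties for $\beta$ and $\cL^\perp$.

If all cones are marked, run the basic procedure with $\Sigma=\Gamma\Omega\sqrt{\alpha_1\beta_1}$ and $w=O(\ell)$. In case (a) we have a cut generating matrix. In case (b) we have one too, because $\lmax(S_1)\ge\Sigma^2/(\Gamma\alpha_1)\ge\Omega\beta_1$. If some cones are unmarked, use Proposition A.1 of the Appendix.

Now apply Proposition \ref{lift}. The first alternative in (\ref{gen}) gives a cut. The second gives $\lmin(z)\ge-4^W$ and
\[
e^Tz\ge\Omega/(4\bar n^2)-1-n4^W\ge4^{2W},
\]
so $z$ is $\eta$-feasible.
\end{proof}

The next two propositions say where to ask for cuts and how to combine them.

\begin{proposition}\label{center}
Every nonempty $Y\subseteq G$ has a \emph{center}, that is, a point $a\in G$ with $|Y\cap H_i(a)|\ge|Y|/k$ for all $i\le k$.
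\end{proposition}

\begin{proof}
On $\mathbb Z^k$ consider
\begin{equation}\label{fw}
\psi(a)=k\sum_{y\in Y}\max_{j\le k}(y_j+a_j)-|Y|\sum_{j\le k}a_j .
\end{equation}
Its values are nonnegative integers, and it is unchanged when a constant is added to all $a_j$. Take a minimizer whose least coordinate is $0$. Increasing $a_i$ by one changes $\psi$ by $k|Y\cap H_i(a)|-|Y|$, so this number is nonnegative. In particular all sectors are nonempty, which forces $a\in G$.
\end{proof}

\begin{proposition}\label{comb}
If the sectors of some cuts cover $G$, then a nonnegative combination of these cuts is $\eta$-feasible.
\end{proposition}

\begin{proof}
We first find $y\in G$ with $\min_iy_i=0$ such that, for each $i$ with $y_i<W$, one of the cuts $z^i$ has index $i$ and is a cut at a point $a^i$ satisfying
\begin{equation}\label{sel}
y_i+a^i_i\ge y_j+a^i_j-1\qquad(j\le k).
\end{equation}
Start from $y=(W,\ldots,W)$. While all coordinates are positive, take a cut whose sector contains $y$. If its index is $i$, record it as $z^i$ and decrease $y_i$ by one. Then (\ref{sel}) holds for $i$, and it remains true when other coordinates decrease.

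Now put
\begin{equation}\label{sum}
z=\sum_{i:\,y_i<W}4^{-y_i-a^i_i}z^i .
\end{equation}
The function $\lmin$ is superadditive. By (\ref{sel}), each term contributes at least $-4^{1-y_j}$ to $\lmin(z_j)$ when $j\le k$, and the term $i=j$ contributes at least $5n4^{-y_j}$. For $j>k$ each term contributes at least $-4^{-W}$. Thus $\lmin(z)\ge-4n4^{-W}\ge-\eta/2$, and $\lmin(z_j)\ge n$ where $y_j=0$. Hence $e^Tz\ge n/2$, and $z$ is $\eta$-feasible.
\end{proof}

\noindent{\bf The Main Algorithm}

\noindent{\bf Input} The matrix $A$, the cone $\cK$ and the accuracy $\varepsilon$.

\noindent{\bf Output} An interior solution of (P) or an $\varepsilon$-certificate.

\noindent{\bf Algorithm}
\begin{enumerate}
\item Compute $W$, $\eta$, $M$ and $\tilde A$. Set $Y_P=Y_D=G$. Each of these sets is stored as the list of sectors removed from it.
\item Find a center $a$ of $Y_P$ and a center $b$ of $Y_D$.
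\item Apply Proposition \ref{cut}. If it gives an $\eta$-feasible vector $z$, go to Step 5. If it gives a primal cut, remove its sector from $Y_P$. If it gives a dual cut, remove its sector from $Y_D$.
\item If both sets are nonempty, go to Step 2. Otherwise form $z$ by (\ref{sum}) from the cuts on the side whose set is empty.
\item Return $Mz$ if $z\in\Ker\tilde A$, and $M^{-1}z$ if $z\in\Img\tilde A^T$.
\end{enumerate}

\noindent{\bf Overall Complexity Analysis}

Correctness follows from the propositions above. Each cut multiplies $|Y_P|$ or $|Y_D|$ by at most $1-1/k$, and $|G|=(W+1)^k$. So Step 3 is executed $O(k^2\ell)$ times. When all cones are marked, the algorithm uses $O(\bar n^9\ell^3)$ arithmetic operations.

The discrete routine finds the centers, and the point $y$ and the selection in (\ref{sel}). Its input is $W$ and a list of $O(k^2\ell)$ pairs $(a,i)$, which has $O(k^3\ell^2)$ bits.

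Finding $y$ and the selection is an NP search problem. A value of (\ref{fw}) can be computed with a $\#\mathrm P$ oracle, since membership in $Y$ is easy to test. The function $\psi$ is submodular on $\mathbb Z^k$ and constant along $(1,\ldots,1)$, so it is L-convex. Its minimizers satisfy $|a_i-a_j|\le W$. On this domain an L-convex function can be minimized with a number of evaluations and further steps polynomial in $k$ and $\log W$ \cite[Section 10.3]{Mu}.

The answers of the routine depend on $A$ only through the outcomes of earlier comparisons. They can therefore be built into the nodes of a computation tree. This proves Theorem \ref{t1}.

For fixed $k$ no oracle is needed. To find $y$, try all selections and all positions of its zero coordinate, and solve the resulting systems of difference constraints. To evaluate $\psi(a)$, subdivide $[0,W]^k$ by the hyperplanes that bound the removed sectors and the sectors $H_i(a)$. This gives $\ell^{O(k)}$ cells, and on each of them membership in $Y$ is constant and the maximum in (\ref{fw}) is affine. The sum over a cell reduces to counting integer points in rational polytopes of dimension at most $k+1$. In fixed dimension this takes polynomial time \cite{Ba}. Together with Proposition \ref{cut}, this proves Theorem \ref{t2}.

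\section{Remarks}

\subsection{Condition Number}

Suppose that (P) has an interior solution, and let $\varepsilon_P$ be the largest $\varepsilon$ for which it has an $\varepsilon$-interior one. Up to a factor of two, $\varepsilon_P^{-1}$ is the condition number of \cite{KT}. Run the algorithm with $\varepsilon=2^{-2^j}$ for $j=0,1,\ldots$. No certificate exists once $\varepsilon\le\varepsilon_P$. Hence, without knowing $\varepsilon_P$, we find an interior solution within the bounds of Theorems \ref{t1} and \ref{t2} for $\varepsilon=\varepsilon_P$, multiplied by $O(\ell)$.

\subsection{Integer Data}

Let the entries of $A$ be integers of at most $L$ bits. Eliminating $x$ from the quadratic conditions that define an $\varepsilon$-interior solution shows that $\varepsilon_P$ is a root of a nonzero integer polynomial whose coefficients have $L2^{O(\bar n)}$ bits \cite[Theorem 14.16]{BPR}. Thus $\varepsilon_P\ge2^{-L2^{O(\bar n)}}$ whenever an interior solution exists. Choosing $\varepsilon$ below this bound decides \emph{exactly} whether (P) has an interior solution, and it gives $\ell=O(\bar n+\log L)$. The number of arithmetic operations is then polynomial in $\bar n$ and $\log L$. A bound proportional to $\log\varepsilon^{-1}$ is exponential in $\bar n$ for this choice of $\varepsilon$.

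\subsection{The Discrete Routine}

Centers serve only to play the following game. One player names $a\in G$, the other names an index $i$, and the sector $H_i(a)$ is removed. The game ends when $G$ is covered. Suppose the first player could end it, and produce the selection (\ref{sel}), in time polynomial in $k$ and $\log W$. Then (P) could be solved with ${\rm poly}(\bar n,\ell)$ operations in total, for any number of cones.

\section{Conclusion}

Second-order cone feasibility can be solved with a number of real arithmetic operations polynomial in the dimension and in $\log\log\varepsilon^{-1}$. The directions of the blocks are found by least squares, and what remains is a finite search for their magnitudes. For a fixed number of second-order cones that search takes polynomial time, and the whole problem reduces to linear programming. We leave open whether the oracle can be removed in general, and whether the basic procedure has an analogue for semidefinite blocks of higher order.

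\section*{Appendix}

Here we remove the restriction on blocks of order one in the basic procedure. Throughout, $i$ denotes a block of order two, $j$ a block of order one, and $l$ any block. We assume that both kinds occur.

\medskip\noindent{\bf Proposition A.1}
{\it Let $\alpha,\beta>0$, the numbers $\sqrt{\alpha_i\beta_i}$, and $\Gamma,\Omega\ge2$ be given. Suppose that the binary logarithms of all these numbers are at most $2^w$ in absolute value. Then a cut generating matrix, as defined in {\rm(\ref{gen})}, can be found with ${\rm poly}(q,w,\log\Gamma)$ arithmetic operations and linear programs of that size.}

\begin{proof}
Put $C=2q\Gamma$, $\Gamma'=2qC$, $K=\Gamma'^2$ and $K'=6qK^2C$. Let $E$ be the least integer with $4^E\ge2qK'^2$.

\medskip\noindent{\bf (Two polyhedra)}
We keep finite sets $\cZ_i$ of positive semidefinite matrices of order two, initially empty. Let $\cX$ be the set of $X\in\cL$ with
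\[
\beta_l\tr X_l\le C,\qquad X_j\ge0,\qquad \beta_i\tr X_i\ge1,\qquad
\beta_i\ip Z{X_i}\ge\frac{\tr Z}\Omega\quad(Z\in\cZ_i).
\]
Define $\cS$ in the same way from $\cL^\perp$ and $\alpha$.

If $\cX$ is empty, Farkas' lemma gives $Z_l\succeq0$ and $c_l^\pm\ge0$, with $c_j^+=0$, such that the matrix $S$ with blocks $\beta_l(Z_l+(c_l^+-c_l^-)I)$ lies in $\cL^\perp$ and
\[
\sum_i\big(c_i^++\tr Z_i/\Omega\big)>C\sum_lc_l^- .
\]
These multipliers are found by a linear program. Scale them so that the left side equals $C$. Then all $c_l^-\le1$, and some $i$ has $c_i^+\ge\Gamma$ or $\tr Z_i\ge\Omega$. So $\beta+S$ is a cut generating matrix. The case of an empty $\cS$ is symmetric. It remains to make one of the polyhedra empty.

\medskip\noindent{\bf (A round)}
We maintain integers $h$ and $\Delta\ge1$, and upper bounds $u_j$ for $X_j$ on $\cX$ and $v_j$ for $S_j$ on $\cS$, with $u_jv_j=4^{-h}$. One bound of each pair is \emph{labelled}. Initially $h=-\lceil\log_2C\rceil-2^w$, $u_j=v_j=2^{-h}$ and $\Delta=1$, and the labels are arbitrary.

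A round makes two trials, with $\rho=0$ and with $\rho=2\Delta+E$. In a trial, let $(u',v')$ arise from $(u,v)$ by dividing the labelled bounds by $4^\rho$. Run the basic procedure with $\Gamma'$ and $\Sigma=\Gamma'2^{h+\rho}$, using $1/v_j'$ and $1/u_j'$ in place of $\alpha_j$ and $\beta_j$. Let $(\hat X,\hat S)$ be the output, let $(\xi_i,p_i)$ be the frame of $\hat X_i$, and put $\delta_i=\sqrt{\alpha_i\beta_i}/\Sigma$. Add to $\cZ_i$ those of the matrices
\begin{gather*}
\hat X_i,\qquad \hat X_i-\Gamma'\alpha_iI,\qquad \hat X_i-\frac{\alpha_i}{2\Gamma'\delta_i^2}\xi_i\xi_i^T,\\
\hat S_i,\qquad \hat S_i-\Gamma'\be_iI,\qquad \hat S_i-\frac{\beta_i}{2\Gamma'\delta_i^2}p_ip_i^T
\end{gather*}
which are positive semidefinite. Add also $zz^T$ for $z=\xi_i+tp_i$ and for $z=p_i+t\xi_i$, where $t\in\{0,\pm\delta_i,\pm2K\delta_i\}$.

After both trials, stop if a polyhedron is empty. Otherwise compute $\bar x_j=\max_{\cX}X_j$ and $\bar s_j=\max_{\cS}S_j$. Double $\Delta$ if $\bar x_j\bar s_j\le4^{-h-2\Delta}$ for all $j$, and \emph{reset} $\Delta$ to $1$ if not. Then update, in this order,
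\[
h:=h+\Delta,\qquad u_j:=\max\{\bar x_j,4^{-\Delta}u_j\},\qquad v_j:=4^{-h}/u_j .
\]
In each pair label a bound which fell by a factor of at least $4^{\Delta/2}$.

\medskip\noindent{\bf (Analysis of a trial)}
Call a trial \emph{valid} if the polyhedra at the end of the round contain points $X^*$ and $S^*$ with $X_j^*\le u_j'$ and $S_j^*\le v_j'$ for all $j$. We claim that a valid trial gives
\begin{equation}\label{valid}
\bar x_j\bar s_j\le4^{E-h-\rho}\quad\hbox{for all }j,\qquad 4^{h+\rho}\le\Omega\alpha_i\beta_i\quad\hbox{for all }i .
\end{equation}

By orthogonality,
\[
\ip{\hat S}{X^*}=\sum_i\beta_i\tr X_i^*+\sum_jX_j^*/u_j'\le qC ,
\]
and every block contributes a nonnegative term on the left. If $\hat S_i\succeq\Gamma'\beta_iI$, the term of block $i$ would be at least $\Gamma'>qC$. The same applies to $\ip{\hat X}{S^*}$. So the basic procedure ended in case (b), and by Proposition \ref{frame} the third matrix in each row above was added.

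For $X\in\cX$ and $S\in\cS$, let $x^i$ and $s^i$ denote $\beta_iX_i$ and $\alpha_iS_i$ written in the basis $(\xi_i,p_i)$. Their diagonal entries lie in $[1/\Omega,C]$, and for $t=\delta_i$ and $t=2K\delta_i$ we have
\begin{equation}\label{off}
2|x^i_{12}|\le x^i_{22}/t+tC,\qquad 2|s^i_{12}|\le s^i_{11}/t+tC .
\end{equation}
The third matrices show that $x^{*i}_{22}$ and $s^{*i}_{11}$ are at most $2\Gamma'qC\delta_i^2=K\delta_i^2$. This proves the second part of (\ref{valid}). By (\ref{off}) it also gives $|x^{*i}_{12}|,|s^{*i}_{12}|\le K\delta_i$.

Now take any $X\in\cX$. From $s^{*i}_{22}\ge1-K\delta_i^2$ and (\ref{off}) with $t=2K\delta_i$,
\[
\ip{x^i}{s^{*i}}\ge(1-K\delta_i^2)x^i_{22}-2K\delta_i|x^i_{12}|\ge\tfrac12x^i_{22}-3K^2C\delta_i^2 .
\]
Since $\ip X{S^*}=0$ and $X_jS_j^*\ge0$, we have $\sum_i\delta_i^{-2}\ip{x^i}{s^{*i}}\le0$. Hence $x^i_{22}\le K'\delta_i^2$, and (\ref{off}) gives $|x^i_{12}|\le K'\delta_i$. Symmetrically, $|s^i_{12}|\le K'\delta_i$ on $\cS$. For all $X\in\cX$ and $S\in\cS$ it follows that
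\[
\sum_jX_jS_j=-\Sigma^{-2}\sum_i\delta_i^{-2}\ip{x^i}{s^i}\le2qK'^2\Sigma^{-2}.
\]
This completes the proof of (\ref{valid}).

In the trial with $\rho=0$, any points of the two polyhedra can serve as $X^*$ and $S^*$. So $\bar x_j\le qC/\hat S_j$ and $\bar s_j\le qC/\hat X_j$, and case (b) gives $\bar x_j\bar s_j\le(qC/\Sigma)^2=4^{-h-1}$. Therefore, with or without a reset, the updated $u_j$ and $v_j$ are again upper bounds, and neither has increased.

\medskip\noindent{\bf (Number of rounds)}
By (\ref{valid}) with $\rho=0$, every completed round starts with $h\le2^{w+1}$. Hence $|h|$ and $\Delta$ are $O(2^w+E)$ throughout. Put $w'=w+E$. Every call of the basic procedure has range parameter $O(w')$, and there are $O(w')$ rounds between consecutive resets.

Consider any number of completed rounds, and take $X^*$ and $S^*$ in the polyhedra left by the last one. They belong to all earlier polyhedra. Define the \emph{depths} of $u_j$ and $v_j$ as $\log_4(u_j/X_j^*)$ and $\log_4(v_j/S_j^*)$. Depths lie in $[0,\infty]$ and never increase.

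Suppose that a round other than the first ends with a reset. By (\ref{valid}) its second trial was not valid. So at the start of the round some labelled bound had depth $d<2\Delta+E$, and we charge the reset to that bound. In the preceding update its depth fell by at least $\Delta/2$, so $d+1$ was divided by at least $1+1/(2E+6)$. Since $0\le d=O(2^w+E)$ at every charge, each bound is charged $O(Ew')$ times.

Thus there are $O(qEw'^2)$ rounds. Each calls the basic procedure twice, adds $O(q)$ constraints and solves $O(q)$ linear programs. As $E=O(\log q\Gamma)$, the proposition follows.
\end{proof}

\end{document}
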